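# Persistent Homology with Gaussian Kernels in Any Dimension: the Mod 2 Diagram in Almost Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of computing the persistent homology of the Gaussian kernel distance to $n$ points of $\mathbb R^D$. We give a randomized algorithm that computes its persistence diagram, in all degrees and with coefficients in $\mathbb F_2$, up to an additive error $\varepsilon$ at unit bandwidth. It uses $\mathrm{poly}(n,D)\,(1/\varepsilon)^{O(\log\log(1/\varepsilon))}$ operations on real numbers, and the exponent is optimal up to a constant factor. The proof reduces the part of the diagram above density $\rho$ to dimension $O(\log(1/\rho))$, whatever the accuracy. It then applies a second result: the mod 2 diagram of a polynomial with leading form $x_1^\ell+\dots+x_d^\ell$, $\ell$ even, can be computed in randomized singly exponential time, by following the braid traced by its complex critical values. As a consequence, so can all mod 2 Betti numbers of a compact real algebraic set.

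**Keywords and phrases** Gaussian Kernel, Persistent Homology, Dimension Reduction, Mean Shift, Picard–Lefschetz Theory

## 1 Introduction

A single outlier can destroy the persistent homology of the distance to a point cloud. The $k$-distance and the Gaussian kernel distance are two robust replacements. The second was proposed by Phillips, Wang and Zheng [25], and its sublevel sets are the superlevel sets of a kernel density estimate. To compute with it, they replaced it by a power distance, which approximates the persistence diagram within a factor $2\sqrt{71}$.

In high dimension it is natural to project first. Sheehy [27] and Lotz [22] justified this for the usual distance. Arya, Boissonnat and Dutta [2] took up the question for both robust distances, and obtained a constant factor for kernels. A factor $1+\varepsilon$ is now known for the $k$-distance [3] and for the kernel power distance [7, 17]. The kernel results preserve the power distance, so they inherit its constant-factor error. Carlsson and Carlsson [11] model the density itself by alpha shapes. However, we know of no efficient worst-case algorithm for the true diagram in high dimension. Even for its first birth time, which is the maximum density, the algorithm of Lee et al. [21] takes time exponential in $1/\varepsilon^2$.

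**Our contribution:** We compute the whole mod 2 diagram of the kernel distance, in any dimension, in time polynomial in the size of the input and the worst-case size of the output. There are two obstacles. The first is that a Johnson–Lindenstrauss map needs a target dimension of order $1/\varepsilon^2$. We give a nonlinear reduction whose target dimension does not depend on $\varepsilon$.

The second obstacle remains in the reduced dimension $d$, where a grid has $\varepsilon^{-\Theta(d)}$ cells. One can pass to a polynomial of degree polylogarithmic in $1/\varepsilon$, but triangulating its sublevel sets takes time doubly exponential in $d$ [6]. Singly exponential algorithms are known for a fixed number of homology degrees [4, 5], and for all degrees on well-conditioned inputs [10]. We give one for all degrees, mod 2, without a conditioning assumption. We know of no earlier such algorithm.

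The topology behind this algorithm is classical. Reading mod 2 Betti numbers from complex conjugation is Smith theory (see [16]). Thimbles and their filtrations come from Picard–Lefschetz theory [1, 24]. Vassiliev [28] tracks vanishing cycles combinatorially to enumerate real morsifications, and Lairez, Pichon-Pharabod and Vanhove [20] use them to compute the homology of complex hypersurfaces. Our update rule is a complex analogue of vineyards [15]. The reduction borrows from the theory of finite-dimensional attractors [23, 19], random Fourier features [26], randomized range finding [18], and the use of a nested pair of filtrations [13].

Section 2 gives the background. Section 3 proves the reduction and the main theorem, using the algorithm for polynomials developed in Section 4. Section 5 returns to the kernel distance, and Section 6 lists open questions.

### 1.1 Results

Homology always has coefficients in $\mathbb F_2$. We write $\mathrm{Dgm}(h)$ for the diagram of the sublevel sets of $h$ in all degrees, and $\mathrm{Dgm}_t(h)$ for the same diagram with every bar cut off at level $t$. Errors are measured in bottleneck distance. We begin with the result on polynomials.

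▶ **Theorem 1.** *Let $\ell\ge4$ be even and $\Phi=x_1^\ell+\dots+x_d^\ell+Q$, where $\deg Q<\ell$ and the coefficients of $Q$ are $\tau$-bit integers over a common $\tau$-bit denominator. A Las Vegas algorithm computes $\mathrm{Dgm}(\Phi)$ with error $2^{-b}$ in an expected $\ell^{O(d)}(\tau+b)^{O(1)}$ bit operations.*

▶ **Corollary 2.** *Let $Z\subset\mathbb R^d$ be the zero set of a polynomial of degree at most $e\ge2$ with $\tau$-bit integer coefficients. If $Z$ is compact, all its mod 2 Betti numbers can be computed in expected time $e^{O(d)}\tau^{O(1)}$.*

For the remaining results, $P$ is a multiset of $n$ points in $\mathbb R^D$. We scale the bandwidth to 1 and set
$$f(x)=\frac1n\sum_{p\in P}e^{-|x-p|^2/2},\qquad F=-\log f,\qquad X_a=\{F<a\}.$$
Thus $\mathrm{Dgm}_t(F)$ describes the densities above $\rho=e^{-t}$, and additive error in $F$ is relative error in $f$. Running times now count real operations, including elementary functions, Gaussian samples and rounding to polynomially many bits.

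▶ **Theorem 3 (Dimension reduction).** *There is a constant $C$ with the following property. Let $t\ge2$, and let $\Delta\ge Ct^2$ be an integer with $n\le e^\Delta$ and $\operatorname{diam}P\le e^\Delta$. In time $\mathrm{poly}(n,D)\Delta^{O(t)}$, with probability at least $0.9$, one can construct functions $h_0,h_1:[-2,2]^{3d}\to[0,\Delta]$, where $d=O(t)$ and $d\le\sqrt\Delta$, such that:*

1. *For $a\le b\le t$ we have $\{h_0<a\}\subset\{h_1<b\}$. In every degree, this inclusion has the same rank on homology as $X_a\subset X_b$.*
2. *$\mathrm{Dgm}_t(F)$ is a sub-multiset of $\mathrm{Dgm}_t(h_0)$.*
3. *$\|\nabla^jh_i\|\le\Delta^{O(j)}$ for $1\le j\le\Delta$, and $h_i$ can be evaluated with error $e^{-\Delta}$ in time $\mathrm{poly}(n,D)\Delta^{O(t)}$.*

Together these give the main theorem, which needs no assumption on $P$.

▶ **Theorem 4.** *Let $t\ge2$ and $0<\varepsilon\le1/2$. With probability at least $2/3$, one can compute $\mathrm{Dgm}_t(F)$ with error $\varepsilon$, in expected time*
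$$\mathrm{poly}(n,D)\cdot\big(t+\log(1/\varepsilon)\big)^{O(t)}.$$

The kernel distance is $d^K=\sqrt{\kappa+1-2f}$, where $\kappa=\frac1n\sum_{p\in P}f(p)$. We let its essential bar end at $\sup d^K$.

▶ **Corollary 5.** *For $0<\varepsilon\le1/16$, with probability at least $2/3$, one can compute $\mathrm{Dgm}(d^K)$ with error $\varepsilon$, in expected time $\mathrm{poly}(n,D)\,(1/\varepsilon)^{O(\log\log(1/\varepsilon))}$.*

A short example shows that the output can be this large.

▶ **Proposition 6.** *For $t\ge3$ and $\varepsilon$ below an absolute constant, $\mathrm{Dgm}_t(F)$ can have $(\log(1/\varepsilon))^{\Omega(t)}$ bars longer than $3\varepsilon$. Hence the exponents in Corollary 5, and in Theorem 4 when $\varepsilon\le e^{-t}$, are optimal up to constant factors.*

## 2 Background

### 2.1 Mean Shift

Let $\nu_x$ be the probability measure on $P$ with weights proportional to $e^{-|x-p|^2/2}$. Let $m(x)$ be its mean and $\Sigma(x)$ its covariance. The map $m$ is called the *mean shift*. Differentiation gives
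$$\nabla F=x-m,\qquad \nabla m=\Sigma,\qquad \nabla^2F=I-\Sigma\preceq I.\tag{1}$$
By the definition of $\nu_x$ and Jensen's inequality,
$$\mathbb E_{\nu_x}e^{|p-x|^2/2}=e^{F(x)},\qquad |x-m(x)|^2+\operatorname{tr}\Sigma(x)\le2F(x).\tag{2}$$
By (1), $F\le F(x)$ on the segment $[x,m(x)]$. So every iterate $m^K$ maps $X_a$ to itself. It is homotopic to the identity there, along the polygonal paths $x,m(x),\dots,m^K(x)$.

### 2.2 Persistent Homology

We use open sublevel sets of functions on a cube or a Euclidean space that are continuous, proper and bounded below. We need the following facts [12]. Such functions have well-defined diagrams. If $\min(h,t)$ and $\min(h',t)$ differ by at most $\delta$, so do $\mathrm{Dgm}_t(h)$ and $\mathrm{Dgm}_t(h')$. The rank of the map between levels $a<b$ counts the bars containing $[a,b]$, up to bars with an endpoint at $a$ or $b$. Diagrams are additive over direct sums.

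We also use that an open subset of a product with convex fibres is homotopy equivalent to its projection. A partition of unity gives a section, and one contracts each fibre onto it.

### 2.3 Thimbles

Let $\mathcal P$ be the affine space of complex polynomials $z_1^\ell+\dots+z_d^\ell+(\text{terms of degree}<\ell)$. Each has $M=(\ell-1)^d$ critical points, counted with multiplicity. We call it *generic* if it has $M$ distinct critical values. For a regular value $p$ of $\Phi\in\mathcal P$, put
$$V(\Phi,p)=H_d(\mathbb C^d,\Phi^{-1}(p)).$$
Let $\Phi$ be generic, and take a path from a critical value to $p$ through regular values. The sphere vanishing at the critical point sweeps out a $d$-disc over the path. Its class in $V(\Phi,p)$ is the *thimble* of the path.

The leading form defines a smooth hypersurface at infinity, so the following classical facts apply.

▶ **Lemma 7** ([1, Chapters 1–2], [9, 24]).

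1. *The pairs $(\mathbb C^d,\Phi^{-1}(p))$ form a locally trivial family over the set of $(\Phi,p)$ with $p$ regular. The resulting transport carries thimbles to thimbles when the polynomial and the path are deformed.*
2. *Let $\Phi$ be generic and let $U\subset\mathbb C$ be an open topological disc containing a regular value $p$. Then $H_*(\Phi^{-1}(U),\Phi^{-1}(p))$ is concentrated in degree $d$. A basis is given by the thimbles of any system of simple paths in $U$, one from each critical value in $U$, that meet only at $p$.*

### 2.4 Complex Conjugation

▶ **Lemma 8** (Smith theory, see [8, Chapter VII]). *Let $Y'\subset Y\subset\mathbb C^d$ be open and invariant under the conjugation $\iota$. Suppose that $H_*(Y,Y')$ is a finite-dimensional space $W$ concentrated in degree $d$. Then*
$$\sum_q\dim H_q(Y\cap\mathbb R^d,\,Y'\cap\mathbb R^d)=\dim W-2\operatorname{rank}\big((1+\iota)|_W\big).$$

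**Proof.** We compute the Borel equivariant homology of $(Y,Y')$ in a degree $j>2d+1$ in two ways. Its spectral sequence has one nonzero row, so it equals $H_{j-d}(\mathbb Z/2;W)=\ker(1+\iota)/\operatorname{im}(1+\iota)$. On the other hand, the action is free off $\mathbb R^d$, and free cells contribute nothing above degree $2d$. So it also equals the equivariant homology of the real pair. The action on that pair is trivial, and the Künneth formula gives the direct sum of all its homology groups. ◀

## 3 Application to Persistent Homology

In this section we prove Theorem 3, and then deduce Theorem 4 from Theorem 1.

### 3.1 Landmarks

We first show that the mean shift squeezes $X_t$ into a set with a small net, which can be found by adding noise to the iteration.

▶ **Lemma 9.** *Let $t\ge2$, $F(x)\le t$ and $|x-y|\le r\le2\sqrt t$. Put $\sigma=r/(32\sqrt t)$, and let $\xi$ be a standard Gaussian vector. Then*
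$$\mathbb P\big[\,|m(y+\sigma\xi)-m(x)|\le r/2\,\big]\ge e^{-1028t}.$$

**Proof.** Write $x'=x+\sigma\xi$. By Jensen's inequality, the density of $\nu_{x'}$ with respect to $\nu_x$ is at most $e^{\sigma\langle\xi,p-m(x)\rangle}$. Also $\operatorname{tr}\Sigma(x')\le\mathbb E_{\nu_{x'}}|p-x|^2$. Using Jensen's inequality again, $\sigma\le1/2$, and (2),
$$\mathbb E_\xi\,e^{\operatorname{tr}\Sigma(x')/4}\le\mathbb E_{\nu_x}e^{|p-x|^2/4+\sigma^2|p-m(x)|^2/2}\le e^{|x-m(x)|^2/4}\,\mathbb E_{\nu_x}e^{|p-x|^2/2}\le e^{3t/2}.$$

Let $v(\xi)=(m(x')-m(x))/(8\sigma)$. The map $\xi\mapsto\xi+v(\xi)$ is the gradient of a strongly convex function, so it is a diffeomorphism of $\mathbb R^D$. Its Jacobian is $\det(I+\Sigma(x')/8)\le e^{\operatorname{tr}\Sigma(x')/8}$, and $\langle\xi,v\rangle\ge0$. Changing variables in the Gaussian integral and applying Cauchy–Schwarz gives
$$1\le\mathbb E\,e^{-|v|^2/2+\operatorname{tr}\Sigma(x')/8}\le\big(e^{3t/2}\,\mathbb E\,e^{-|v|^2}\big)^{1/2}.$$
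Hence $|v|^2\le4t$ with probability at least $e^{-3t/2}-e^{-4t}\ge e^{-2t}$. In that case $|m(x')-m(x)|\le r/2$.

Finally, for every Borel set $S$, Cauchy–Schwarz gives
$$\mathbb P[x+\sigma\xi\in S]^2\le e^{|x-y|^2/\sigma^2}\,\mathbb P[y+\sigma\xi\in S],$$
and $|x-y|^2/\sigma^2\le1024t$. ◀

Set $\eta_0=\Delta^{-c_0}$, $\eta_1=\Delta^5\eta_0$ and $\rho_i=\Delta^4\eta_i$. We will choose the constant $c_0\ge10$ first, then the constant in $d=O(t)$, and $C$ last. In particular $\Delta$ may be assumed large.

▶ **Lemma 10.** *There is $K=O(\log\Delta)$ such that in time $\mathrm{poly}(n,D)\Delta^{O(t)}$, with probability $0.95$, one finds sets $L_0\subset L_1\subset\operatorname{conv}P\cap\{F\le t+1\}$ of size $\Delta^{O(t)}$ with these properties.*

1. *Every point of $m^K(X_t)$ is within $\eta_0$ of $L_0$.*
2. *If $x\in X_t$ is within $\eta_1/4$ of $L_0$, the whole polygonal path from $x$ to $m^K(x)$ is within $\eta_1$ of $L_1$.*

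**Proof.** We use one observation twice. Suppose a random point falls within $r$ of any given point of a set $S$ with probability at least $\alpha$. A maximal subset of $S$ with distances greater than $2r$ then has at most $1/\alpha$ elements. So $\lceil\alpha^{-1}\log(1/(\alpha\zeta))\rceil$ independent samples come within $3r$ of every point of $S$, with probability at least $1-\zeta$.

Let $r_j=2^{1-j}\sqrt t$, and take the least $K$ with $3r_K\le\eta_0$. Draw $y_0$ uniformly from $P$ and put $y_{j+1}=m\big(y_j+r_j\xi_j/(32\sqrt t)\big)$, with independent standard Gaussians $\xi_j$. For $x\in X_t$ we have $|y_0-x|\le r_0$ with probability at least $e^{-t}-e^{-2t}$. By Lemma 9, $|y_K-m^K(x)|\le r_K$ with probability $e^{-O(tK)}$. Samples of $y_K$ form $L_0$.

Next, from each $y\in L_0$ run $K$ noisy steps with the constant radius $r=\eta_1/4$. For any $x\in X_t$ within $r$ of $y$, the run stays within $r$ of the orbit of $x$ with probability $e^{-O(tK)}$. Apply the observation to whole trajectories in the maximum norm, with $\zeta=1/(100|L_0|)$. Divide each step of each sampled trajectory into $\lceil\sqrt{2t}/r\rceil$ equal parts, and let $L_1$ consist of all division points and endpoints. The true steps have length at most $\sqrt{2t}$ by (2), so the true paths are within $4r$ of $L_1$.

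Finally discard all points with $F>t+1$. By (1) and (2), none of them is within $\eta_1$ of $X_t$. ◀

### 3.2 Proof of Theorem 3

If $L_0$ is empty, so is $X_t$, and we take $h_0=h_1=t$. Otherwise we use $2d$ coordinates to locate a point roughly, and $d$ more to record the directions in which $F$ fails to be convex.

**The random projection.** Let $\Omega$ be a $d\times D$ matrix of independent standard Gaussians, and put
$$\pi(y)=\big(\cos(\Omega y)_j,\ \sin(\Omega y)_j\big)_{j\le d}\in\mathbb R^{2d}.$$
For $y\in L_1$, let $E_y$ be spanned by the eigenvectors of $\Sigma(y)$ with eigenvalue above $1/9$. By (2), $\dim E_y\le27t$. For a suitable $d=O(t)$, the following hold with probability $0.95$:
$$|\Omega(p-p')|\le\Delta|p-p'|\qquad(p,p'\in P\cup L_1),\tag{3}$$
$$|\pi(y)-\pi(y')|\ge\Delta^{-2}\min(|y-y'|,1)\qquad(y,y'\in L_1),\tag{4}$$
$$|\Omega v|\ge\Delta^{-2}|v|\qquad(y\in L_1,\ v\in E_y).\tag{5}$$
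Indeed, (3) fails for a given pair with probability at most $e^{-\Delta^2/4}$. In (4), each of the $d$ independent coordinate pairs falls below the bound with probability $O(\Delta^{-2})$, so a given pair $y,y'$ fails with probability at most $\Delta^{-d}$.

For (5), write $\Sigma=\frac12\mathbb E(p-p')(p-p')^\top$ with $p,p'$ independent. Then (3) gives $\|\Omega\Sigma(y)\|\le\Delta\operatorname{tr}\Sigma(y)\le\Delta^2$, so $\Omega$ has norm at most $9\Delta^2$ on $E_y$. It therefore suffices that $|\Omega v|\ge1/\Delta$ on a $\Delta^{-4}$-net of the unit sphere of $E_y$. The net has $\Delta^{O(t)}$ points, and each fails with probability at most $\Delta^{-d}$. A union bound proves all three claims.

**Restoring convexity.** Let $q=\lceil5\log_2\Delta\rceil$ and define
$$\Theta=\Sigma(I+\Sigma)^{-1},\qquad A(y)=\Delta^35^q\,\Omega\,\Theta(y)^q.$$
Fix $y\in L_1$ and split a vector as $v=v_1+v_2$, with $v_1\in E_y$ and $v_2\perp E_y$. On $E_y^\perp$ we have $\Theta\preceq I/10$, so $|\Omega\Theta^qv_2|\le\Delta^210^{1-q}|v|$. By (5),
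$$|\Theta^qv_1|\le\Delta^2\big(|\Omega\Theta^qv|+\Delta^210^{1-q}|v|\big).$$
The eigenvalues of $\Sigma$ above $1/4$ are at most $\Delta$, and they correspond to eigenvalues of $\Theta$ above $1/5$. Therefore
$$\langle v,\Sigma v\rangle\le\tfrac14|v|^2+\Delta\,25^q|\Theta^qv_1|^2\le\big(\tfrac14+200\Delta^94^{-q}\big)|v|^2+|Av|^2\le\tfrac12|v|^2+|Av|^2.$$

On $\{F\le t+2\}$, the maps $\Sigma$ and $A$ and their first derivatives have norm $\Delta^{O(1)}$, with an exponent independent of $c_0$ and $d$ (Appendix A, part (a)). We can thus fix $c_0$ so that, whenever $x$ and $y$ are within $3\rho_1$ of the same point of $L_1$, both lie in $\{F\le t+2\}$ and
$$I-\Sigma(x)+A(y)^\top A(y)\succeq\tfrac14I,\qquad 2\rho_1\|A(y)\|\le1.\tag{6}$$

**Going back from the projection.** For $u\in\mathbb R^{2d}$, give $y\in L_1$ a probability proportional to $e^{-|u-\pi(y)|^2/\eta_0^2}$, and let $\gamma(u)\in\mathbb R^D$ be the mean. Suppose that $y_0\in L_1$, $|u-\pi(y_0)|\le r$ and $\Delta\eta_0\le r\le\Delta^{-3}$. By (4), landmarks with $|u-\pi(y)|\le2r$ are within $3\Delta^2r$ of $y_0$. Each other landmark has probability at most $e^{-3\Delta^2}$, and both $|L_1|$ and $\operatorname{diam}L_1$ are at most $e^\Delta$. Hence
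$$|\gamma(u)-y_0|\le\mathbb E|y-y_0|\le4\Delta^2r.\tag{7}$$

**The two functions.** Let $\chi$ be the spline obtained by convolving a step function with $\Delta+3$ box kernels of width $1/(\Delta+3)$, placed so that $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$. It decreases strictly on $[1,2]$, and $|\chi^{(j)}|\le\Delta^{O(j)}$ for $j\le\Delta+2$. For $i=0,1$ put
$$\chi_i(u)=\chi\Big(-\frac{\eta_0^2}{\Delta^2\eta_i^2}\log\sum_{y\in L_i}e^{-|u-\pi(y)|^2/\eta_0^2}\Big).$$
Then $\chi_i=1$ within distance $\Delta\eta_i$ of $\pi(L_i)$, and its support lies in the open $2\Delta\eta_i$-neighbourhood of $\pi(L_i)$. For $u$ in that neighbourhood, $w\in[-2,2]^d$ and $|x-\gamma(u)|<2\rho_i$, define
$$\omega(x,u)=A(\gamma(u))\,(x-\gamma(u)),$$
$$G_i(x,u,w)=F(x)+\tfrac12|\omega(x,u)-w|^2+\Big(\frac{|x-\gamma(u)|^2}{\rho_i^2}-1\Big)_+^{2\Delta}.$$
By (7), $x$ and $\gamma(u)$ are within $3\rho_i$ of one point of $L_i$. By (6), $G_i$ is $\frac14$-strongly convex in $x$, and $|\omega|\le1$. At the centre of the ball $G_i\le t+2+2d\le\Delta$, while near its boundary $G_i$ is far larger. So $G_i$ has a unique interior minimizer $x_i^*(u,w)$. Let $g_i(u,w)$ be the minimum value, and set
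$$h_i=\chi_i\,g_i+(1-\chi_i)\,t.$$

Evaluating $g_i$ is a convex minimization in $\mathbb R^D$, which the ellipsoid method solves to the required accuracy in polynomial time. The derivative bounds are checked in Appendix A. This proves part 3.

**Comparing the filtrations.** For $a\le t$ let
$$Z^i_a=\{(x,u,w):h_i(u,w)<a,\ G_i(x,u,w)<a\}.$$
If $h_i<a\le t$, then $\chi_i>0$ and $g_i\le h_i$. So the projection $Z_a^i\to\{h_i<a\}$ has convex fibres and the continuous section $x_i^*$. It is a homotopy equivalence. Define
$$\psi(x,u,w)=x,\qquad\text{so that}\qquad\psi(Z_a^i)\subset X_a.$$
From (7) we get the following statement.

(∗) *If $y\in L_i$, $|x-y|\le\eta_i$ and $|u-\pi(y)|\le\Delta\eta_i$, then $\chi_i(u)=1$ and $|x-\gamma(u)|\le\rho_i$. Hence $(x,u,w)\in Z^i_a$ exactly when $F(x)+\frac12|\omega(x,u)-w|^2<a$.*

By (3) and Kirszbraun's theorem, $\pi|_{L_1}$ extends to a $\Delta$-Lipschitz map $\bar\pi$ on $\mathbb R^D$. The algorithm does not need this map. Put
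$$\lambda(x)=\big(x,\ \bar\pi(x),\ \omega(x,\bar\pi(x))\big).$$
By (∗), $\lambda(x)\in Z_a^i$ whenever $x\in X_a$ is within $\eta_i$ of $L_i$. By Lemma 10(1), $\phi=\lambda\circ m^K$ therefore maps $X_a$ into $Z_a^0$. Since $\psi\phi=m^K$ induces the identity on homology, the persistence module of $F$ below $t$ is a direct summand of that of $h_0$. This proves part 2.

Now let $(x,u,w)\in Z_a^0$. There is $y\in L_0$ with $|u-\pi(y)|<2\Delta\eta_0$, and then $|x-y|\le3\rho_0\le\eta_1/4$. By (∗), $Z^0_a\subset Z^1_a$, and so $\{h_0<a\}\subset\{h_1<a\}$. We deform this inclusion in three moves.

1. Move $w$ linearly to $\omega(x,u)$.
2. Move $u$ linearly to $\bar\pi(x)$, keeping $w=\omega(x,u)$. This ends at $\lambda(x)$.
3. Apply $\lambda$ to the polygonal path from $x$ to $m^K(x)$.

The first two moves stay in $Z_a^1$ by (∗), because $u$ remains within $\Delta\eta_1$ of $\pi(y)$. The third stays in $Z_a^1$ by Lemma 10(2).

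Thus $Z_a^0\subset Z_b^1$ is homotopic to $\phi\psi$, which factors through $X_a\subset X_b$. Conversely, $X_a\subset X_b$ is homotopic to $\psi\phi$, which factors through $Z_a^0\subset Z_b^1$. The two inclusions therefore have equal ranks. This proves part 1. ◀

### 3.3 Proof of Theorem 4

We first extend Theorem 1 to smooth functions.

▶ **Lemma 11.** *Let $h$ be a function on $[-1,1]^k$, where $k\le4\sqrt\Delta$. Suppose $|h|\le\Delta$ and $\|\nabla^jh\|\le\Delta^{O(j)}$ for $1\le j\le\Delta$. If $\Delta$ is large enough, $\mathrm{Dgm}(h)$ can be computed with error $e^{-\Delta/3}$ in expected time $\Delta^{O(k)}$, from $\Delta^{O(k)}$ values of $h$ given with error $e^{-\Delta}$.*

**Proof.** Rescale $\chi$ to a nondecreasing function that maps $[-\frac14,\frac14]$ homeomorphically onto $[-1,1]$ and is constant on either side. Substitute it into each coordinate of $h$ to get $\hat h:\mathbb R^k\to\mathbb R$. By the chain rule, $\|\nabla^\Delta\hat h\|\le B^\Delta$ for an integer $B=\Delta^{O(1)}$ with $B\ge\Delta$.

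Jackson's theorem [14] says that a function $g$ on $[-1,1]$ is within $(\pi/N)^j\|g^{(j)}\|_\infty$ of a polynomial of degree $N$, provided $N\ge2j$. Take $j=\Delta$ and $N=10B$, so that this error is at most $e^{-\Delta}$. Interpolate $\hat h$ on the tensor Chebyshev grid of degree $N$. Each variable multiplies errors by at most $N+2$. After rounding coefficients to $\Delta^{O(1)}$ bits, we obtain a polynomial $Q$ of degree at most $kN$ with
$$|Q-\hat h|\le\Delta^{O(k)}e^{-\Delta}\le e^{-\Delta/2}\quad\text{on }[-1,1]^k.$$

Let $\ell=4kN$ and $S(x)=\sum_i(2x_i)^\ell$. Outside the cube, Chebyshev's growth inequality gives $|Q(x)|\le2\Delta(2\|x\|_\infty)^{kN}$. So both $Q+S$ and $\hat h+S$ exceed $2\Delta$ there, and their diagrams cut at $2\Delta$ differ by at most $e^{-\Delta/2}$.

Moving coordinates into $[-\frac14,\frac14]$ leaves $\hat h$ unchanged and does not increase $S$. So $\hat h+S$ has the same diagram as its restriction to $[-\frac14,\frac14]^k$, which is within $k2^{-\ell}$ of $\mathrm{Dgm}(h)$. Cutting at $2\Delta$ affects only the essential bar. It remains to apply Theorem 1 to $(Q+S)(x/2)$. ◀

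**Proof of Theorem 4.** Write $s=\log(1/\varepsilon)$.

*Preprocessing.* If $n>n'=\lceil10^4e^{2t}/\varepsilon^2\rceil$, replace $P$ by $n'$ independent samples. Chebyshev's inequality in the reproducing kernel Hilbert space shows that, with probability $0.99$, this changes $f$ uniformly by at most $10/\sqrt{n'}$. It then changes $\min(F,t)$ by at most $\varepsilon/10$.

Next, join points at distance at most $r=10\sqrt{t+s}$, and write $f=\sum f_c$ as a sum over the connected components. At most one component is within $r/2$ of any point, so $0\le f-\max_cf_c\le e^{-r^2/8}$. The sets $\{f_c>e^{-t}\}$ are disjoint. Hence translating the components, while keeping them more than $r$ apart, changes $\mathrm{Dgm}_t(F)$ by less than $\varepsilon/10$. Place them in a row of diameter $O(n^2r)$.

Theorem 3 now applies with $\Delta=\lceil C'(t+s)^2\rceil$, for a large constant $C'$.

*Candidate endpoints.* Put $\delta=e^{-\Delta/10}$, and compute $\mathrm{Dgm}(h_0)$ by Lemma 11. Let $\mathcal E$ consist of $t$ and the computed endpoints below $t$, so that $|\mathcal E|=\Delta^{O(t)}$. By part 2 of Theorem 3, every bar of $\mathrm{Dgm}_t(F)$ longer than $2\delta$ has its endpoints within $\delta$ of $\mathcal E$.

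Shift a grid of mesh $\varepsilon/4$ so that it stays at distance at least $\varepsilon/(8|\mathcal E|)>4\delta$ from $\mathcal E$. For grid values $a<b<t$, let $r_q(a,b)$ be the rank of $H_q(X_a)\to H_q(X_b)$. It is unchanged when $a$ and $b$ move by at most $2\delta$. Put $r_q(a,b)=0$ for $b>t$.

*Computing a rank.* Let $\Lambda=3t/\delta$, and consider the function of one more variable
$$h=(1-v)\,\Lambda(h_0-a)+v\,(h_1-b),\qquad v\in[0,1].$$
It is affine in $v$, so $\{h<c\}$ is naturally homotopy equivalent to $\{h_0<a+c/\Lambda\}\cup\{h_1<b+c\}$. If $c$ is within $\delta$ of $-2t$, the second set is empty. If $c$ is within $\delta$ of $0$, the second set contains the first. By part 1 of Theorem 3, the rank between any two such levels is $r_q(a,b)$.

So $r_q(a,b)$ is the number of degree-$q$ bars containing $[-2t,0]$ in any diagram within $\delta/2$ of $\mathrm{Dgm}(h)$. Lemma 11, applied to $h/(2\Lambda)$, gives such a diagram.

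*The output.* Take grid cells $[a,a']$ and $[b,b']$ that both meet $\mathcal E$, with $a'<b$. The number of degree-$q$ bars starting in the first and ending in the second is
$$r_q(a',b)-r_q(a,b)-r_q(a',b')+r_q(a,b').$$
We output that many copies of $(a',b)$. All remaining bars have length at most $\varepsilon/2$, so the error is at most $\varepsilon/4$ in addition to that of the preprocessing. We have made $\Delta^{O(t)}$ calls to Lemma 11, each in dimension $O(t)$. ◀

## 4 Persistence Diagrams of Real Polynomials

We now prove Theorem 1. The sublevel sets of a real polynomial are the real parts of the sets $\{\operatorname{Re}\Phi<a\}\subset\mathbb C^d$. The relative homology of these complex sets lies in a single degree, so their whole filtration is recorded by one flag in a vector space of dimension $M$. We show how this flag changes when $\Phi$ is deformed, compute it for one polynomial, and recover the real diagram from it.

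### 4.1 Two Flags

Let $\Phi\in\mathcal P$ be generic, with critical values satisfying $\operatorname{Re}c_1<\dots<\operatorname{Re}c_M$. Take $R$ much larger than all $|c_j|$, and put $V^\pm=V(\Phi,\pm R)$. As $\Phi$ ranges over a bounded convex subset of $\mathcal P$, one $R$ suffices, and Lemma 7(1) identifies all the spaces $V^-$, and likewise all the $V^+$. Transport along the upper and lower halves of the circle $|c|=R$ gives fixed isomorphisms $T_N,T_S:V^-\to V^+$.

Let $N_j^\pm\in V^\pm$ be the thimble of the path that goes vertically up from $c_j$ to the circle, and then along its upper half to $\pm R$. Define $S_j^\pm$ in the same way, going down. Then $N_j^+=T_NN_j^-$ and $S_j^+=T_SS_j^-$.

Suppose exactly $l$ critical values lie to the left of the line $\operatorname{Re}c=a$, and none lies on it. Let $W_l^-\subset V^-$ be the image of $H_d(\{\operatorname{Re}\Phi<a\},\Phi^{-1}(-R))$. Define $W_l^+\subset V^+$ likewise from $\{\operatorname{Re}\Phi>a\}$. Each of our four families of paths can be pushed apart so as to meet only at the endpoint. By Lemma 7(2), each gives a basis, and
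$$W_l^-=\langle N_j^-:j\le l\rangle=\langle S_j^-:j\le l\rangle,\qquad W_l^+=\langle N_j^+:j>l\rangle=\langle S_j^+:j>l\rangle.\tag{8}$$
Conversely, the two flags determine the thimbles:
$$\langle N_j^-\rangle=W_j^-\cap T_N^{-1}W_{j-1}^+,\qquad\langle S_j^-\rangle=W_j^-\cap T_S^{-1}W_{j-1}^+.\tag{9}$$

Now let $\Phi$ move through generic polynomials. The flags are constant as long as the real parts of the critical values remain distinct.

▶ **Lemma 12.** *Suppose that the critical values in positions $l$ and $l+1$ exchange their order, and no others do. Given which of the two passes above the other, the new flags can be computed from the old ones in time $M^{O(1)}$.*

**Proof.** For $i\ne l$, choose a system of paths as in Lemma 7(2) in the half-plane defining $W_i^\pm$, at the moment of crossing. It persists under small changes of $\Phi$, so $W_i^\pm$ is unchanged.

During the crossing, the upward ray from the higher value meets no other critical value. Neither does the downward ray from the lower value. So each of the two values has one *free* ray, whose thimbles do not change and are known from (9).

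Let $\alpha\in V^-$ be the free thimble of the value that ends on the left. Let $\beta\in V^+$ be the free thimble of the value that ends on the right. Applying (8) after the crossing gives
$$W_l^-=W_{l-1}^-+\langle\alpha\rangle,\qquad W_l^+=W_{l+1}^++\langle\beta\rangle.\qquad◀$$

The same argument applies when the vertical lines are replaced by their images under a continuous family of diffeomorphisms supported near the critical values. We may therefore perturb the trajectories of the critical values inside small disjoint neighbourhoods, keeping their endpoints. This splits a multiple crossing into simple ones.

### 4.2 The Starting Polynomial

Let $\Phi_0=\sum_ig_i(z_i)$ be generic, where each $g_i$ is real and monic of degree $\ell$, with $\ell-1$ distinct real critical points. Number the critical points of each $g_i$ from left to right. Those of $\Phi_0$ are then indexed by $J\in\{1,\dots,\ell-1\}^d$. Define operators $E^\pm$ on $\mathbb F_2^{\ell-1}$, with the convention $e_0=e_\ell=0$, by
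$$E^-e_j=e_j+[j\text{ even}]\,(e_{j-1}+e_{j+1}),\qquad E^+e_j=e_j+[j\text{ odd}]\,(e_{j-1}+e_{j+1}).$$
The next lemma is a form of the Thom–Sebastiani theorem (see [1]).

▶ **Lemma 13.** *For $\Phi_0$, the map $N_J^\pm\mapsto S_J^\pm$ has matrix $(E^\pm)^{\otimes d}$ in the basis $(N_J^\pm)$. On $V^-$ this map is the conjugation $\iota$.*

**Proof.** All critical values are real, so conjugation exchanges the upward and downward paths. This gives the second claim.

For the first, begin with one polynomial $g$, with critical points $x_1<\dots<x_{\ell-1}$. Those of odd index are minima. The set $g^{-1}(\mathbb R)$ consists of $\mathbb R$ and disjoint unbounded curves $C_j$ crossing it at the $x_j$. Indeed, there are no other critical points, and the harmonic function $\operatorname{Im}g$ cannot vanish on a closed curve. Along $C_j$, the polynomial tends to $-\infty$ for odd $j$ and to $+\infty$ for even $j$.

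The critical points cut $\mathbb R$ into intervals $I_0,\dots,I_{\ell-1}$. Each $I_j$ borders exactly one region that $g$ maps homeomorphically onto the upper half-plane. These regions lie alternately below and above $\mathbb R$. Let $b_j$ be the corresponding inverse branch, so that
$$\partial N_j^\pm=b_{j-1}(\pm R)+b_j(\pm R).$$
For odd $j$, the points $b_{j-1}(-R)$ and $b_j(-R)$ lie on opposite halves of $C_j$, so they are conjugate. For even $j$, the same is true of $b_{j-1}(R)$ and $b_j(R)$, while $b_0(R)$ and $b_{\ell-1}(R)$ are real. A class in $V(g,\pm R)$ is determined by its boundary. Conjugating $\partial N_j^\pm$ therefore gives exactly $E^\pm$.

For general $d$, let $r$ exceed the moduli of the critical values of all $g_i$, and let $R\gg dr$. For $|\zeta|=1$, Lemma 7(2) gives
$$V(g_i,\zeta R)=H_1\big(\{\operatorname{Re}\bar\zeta g_i>-r\},\{\operatorname{Re}\bar\zeta g_i>2dr\}\big),$$
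$$V(\Phi_0,\zeta R)=H_d\big(\mathbb C^d,\{\operatorname{Re}\bar\zeta\Phi_0>dr\}\big).$$
So the cross product defines a linear map $\bigotimes_iV(g_i,\zeta R)\to V(\Phi_0,\zeta R)$. It commutes with transport in $\zeta$, because a compact relative cycle remains one for nearby $\zeta$.

For $\zeta=\pm\sqrt{-1}$, the product of the vertical thimbles of the $g_i$ is a disc through a critical point of $\Phi_0$. On this disc $\bar\zeta(\Phi_0-c_J)$ is real, with a nondegenerate minimum and no other critical point. It is thus the vertical thimble of $\Phi_0$. Transporting to $\zeta=\pm1$ shows that $N_J^\pm$ and $S_J^\pm$ are the products of the one-variable thimbles. The tensor formula follows. ◀

### 4.3 Proof of Theorem 1

Put $B=\ell^d+\tau+b$. We use standard facts about polynomials in one or two variables whose degrees and bit sizes are $B^{O(1)}$ [6, Chapters 8 and 10]. Resultants, squarefree parts, and roots to $B^{O(1)}$ bits can be computed in time $B^{O(1)}$. A nonzero algebraic number of such degree and bit size has modulus at least $2^{-B^{O(1)}}$.

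**Critical values.** For $\Phi\in\mathcal P$, the derivatives $\ell z_i^{\ell-1}+\cdots$ form a Gröbner basis. So the algebra $\mathbb C[z]/(\nabla\Phi)$ has as a basis the $M$ monomials with all exponents at most $\ell-2$. The characteristic polynomial $\Pi_\Phi(c)$ of multiplication by $\Phi$ has the critical values as its roots, with multiplicity.

To find this matrix, reduce the $\ell^{O(d)}$ monomials of degree at most $2d\ell$ in order of degree. Every reduction lowers the degree, so the entries have degree $O(d\ell)$ in the coefficients of $\Phi$. Thus $\Pi_\Phi$ is computable in time $B^{O(1)}$, also when the coefficients depend linearly on one parameter.

**Making $\Phi$ generic.** If $v$ is a regular value of $\nabla\Phi$, then $\Phi-\langle v,z\rangle$ has $M$ distinct critical points $z_j(v)$. Its critical values have gradients $-z_j(v)$ in $v$, so no two coincide identically. Hence the discriminant of $\Pi_{\Phi-\langle v,z\rangle}$ is a nonzero polynomial in $v$, of degree $B^{O(1)}$. By the Schwartz–Zippel lemma, a random $v$ from a real grid with $B^{O(1)}$ values per coordinate works with probability at least $1/2$, and we can test whether it does.

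For $|v|\le1$, all critical values are bounded by $2^{B^{O(1)}}$, and so is the radius of the sublevel sets up to that bound. A grid of diameter $2^{-B^{O(1)}}$ therefore changes the diagram by at most $2^{-b-1}$. Call the resulting real generic polynomial $\Phi_1$. The same perturbation of $\sum_i\prod_{j=1}^\ell(z_i-j)$ gives a polynomial $\Phi_0$ as in Section 4.2. Lemma 13 and (8) give its two flags, together with $T_N$, $T_S$ and $\iota$.

**The deformation.** On the complex line $\Phi_0+\lambda(\Phi_1-\Phi_0)$, only $B^{O(1)}$ values of $\lambda$ are not generic. The arcs
$$\lambda=\theta+\sqrt{-1}\,k\,\theta(1-\theta),\qquad0\le\theta\le1,\quad k=1,2,\dots$$
meet only at their ends. So one with $k\le B^{O(1)}$ avoids these values, and we find it by testing. Let $\Phi_\theta$ be this path, and $c_j(\theta)$ its critical values.

Take $R$ large enough for a disc of values of $\lambda$ containing the arc. Transport of $V^-$ along the arc then equals transport along the real segment $[0,1]$, which commutes with conjugation. Hence the matrix $\iota$ found for $\Phi_0$ is also the conjugation for $\Phi_1$.

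**Following the braid.** The functions $\operatorname{Re}c_j(\theta)$ are real analytic, and they are distinct at $\theta=0$. They are roots of
$$\prod_{i,j}\big(2x-c_i(\theta)-\overline{c_j(\theta)}\big)\in\mathbb Q[\theta,x],$$
which is a resultant. So two of them can agree only where the discriminant of its squarefree part vanishes. This gives $B^{O(1)}$ special times, which we compute.

At a special time, group the critical values by real part. The nonzero gaps between real parts, and between imaginary parts within a group, are at least $2^{-B^{O(1)}}$. Roots of a monic polynomial of degree $M$ are Hölder continuous with exponent $1/M$ in the coefficients. So on a surrounding time interval of length $2^{-B^{O(1)}}$, each value stays in a square around its position at the special time, with a common side much smaller than these gaps.

Approximating the roots at the two ends of this interval gives the old and new order of each group, and the order of its heights. Replace the motion inside the squares by one that sorts each group through adjacent transpositions, and apply Lemma 12 to each. There are $B^{O(1)}$ transpositions in total.

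We stop just before $\theta=1$, where conjugate critical values acquire equal real parts. As in the proof of Lemma 12, the subspaces lying between the groups do not change at that moment. We thus know the subspace $W(a)\subset V^-$ defined by $Y_a=\{\operatorname{Re}\Phi_1<a\}$, for every $a>-R$ that is not the real part of a critical value.

**The real diagram.** For two such levels $a<a'$, the exact sequence of the triple $(Y_{a'},Y_a,\Phi_1^{-1}(-R))$ shows that $H_*(Y_{a'},Y_a)$ is $W(a')/W(a)$, concentrated in degree $d$. By Lemma 8, linear algebra gives the total Betti number $\beta(a,a')$ of the real pair $(\{\Phi_1<a'\},\{\Phi_1<a\})$.

Let $a_0$ lie to the left of all critical values, so that its real sublevel set is empty. By the exact sequence of the real pair, the rank of the inclusion, summed over all degrees, is
$$\tfrac12\big(\beta(a_0,a)+\beta(a_0,a')-\beta(a,a')\big).$$
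Inclusion–exclusion now gives all the bars, without their degrees.

Finally, $\Phi_1$ is a proper Morse function on $\mathbb R^d$ with distinct critical values. So the degree of a bar is the index of the critical point at which it is born. Since $\Phi_1$ separates its critical points, it generates $\mathbb Q[z]/(\nabla\Phi_1)$. Linear algebra therefore expresses the coordinates of a critical point as polynomials in its critical value. The Hessian there has norm at most $2^{B^{O(1)}}$ and determinant of modulus at least $2^{-B^{O(1)}}$, so $B^{O(1)}$ bits determine its index. ◀

## 5 Kernel Distance

**Proof of Corollary 5.** Compute $\kappa$ directly, and apply Theorem 4 with $t=\log(16/\varepsilon^2)$ and error $\varepsilon^2/16$. The diagram of $d^K$ is the image of that of $F$ under
$$a\mapsto\sqrt{(\kappa+1-2e^{-a_+})_+}.$$
This map turns an error $\delta$ into at most $\sqrt{2\delta}$, and cutting at $t$ costs at most $\sqrt{2e^{-t}}$. Each contribution is below $\varepsilon/2$. The running time is $\mathrm{poly}(n,D)\,t^{O(t)}$. ◀

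**Proof of Proposition 6.** Let $N=\lfloor\sqrt{\log(1/\varepsilon)}\rfloor$. Give the circle of radius 2 the probability density $(1+\cos N\theta)/2\pi$. In terms of modified Bessel functions, its kernel density is
$$f_1(r,\theta)=e^{-2-r^2/2}\big(I_0(2r)+I_N(2r)\cos N\theta\big).$$
The function $e^{-2-r^2/2}I_0(2r)$ increases near $0$, so it attains its maximum $\mu\ge e^{-2}$ at some $r_*>0$. Thus $\max f_1\ge\mu(1+\beta)$, where
$$\beta=\frac{I_N(2r_*)}{I_0(2r_*)}\ge\frac{r_*^N}{N!\,I_0(2r_*)}=N^{-O(N)}.$$
On the $N$ rays where $\cos N\theta=-1$ we have $f_1\le\mu$. By symmetry, each sector between them contains a global maximum.

Take the product of $k=\lfloor t/3\rfloor$ copies of this measure. Its density attains its maximum, which is at least $e^{1-t}$, in each of the $N^k$ products of sectors. On their boundaries it is smaller by a factor of at least $1+\beta$. This gives $N^k$ bars of length at least $\min(1,\log(1+\beta))>4\varepsilon$ below level $t$. By stability, a large finite sample has $N^k$ bars longer than $3\varepsilon$, and any diagram with error $\varepsilon$ must list as many.

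For $t=\log(1/\varepsilon)$, these bars have length more than $2\varepsilon^2$ in $\mathrm{Dgm}(d^K)$. This gives the claim about Corollary 5, at error $\varepsilon^2$. ◀

**Comparison with the $k$-distance.** No analogue of Corollary 5 holds for the $k$-distance. Take $2k$ orthonormal vectors. The squared $k$-distance is $1-1/k$ plus the squared distance to the nearest barycentre of $k$ points, and these barycentres are at least $\sqrt2/k$ apart. So there are $\binom{2k}k$ bars of length at least $1/(4k^2)$. At error $\varepsilon$, an input of $O(1/\sqrt\varepsilon)$ points can thus force an output of size $2^{\Omega(1/\sqrt\varepsilon)}$.

## 6 Future Work

**Other coefficients.** Lemma 8 is specific to characteristic 2. We do not know whether Theorems 1 and 4 hold over $\mathbb Q$, or over fields of odd characteristic.

**The constants.** The constants in our exponents are large, and the algorithm is not practical as stated. The method of Section 4 needs only root finding and linear algebra over $\mathbb F_2$, and may be worth implementing on its own.

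**Other kernels.** Lemma 9 relies on the identities (1) and (2), which are special to the Gaussian. For which other kernels is there a reduction whose target dimension does not depend on the accuracy?

## Appendix

### A. Derivative Bounds for Theorem 3

All norms are operator norms, so $D$ does not enter. Call a map *moderate* at a point if its derivatives of orders $1\le j\le\Delta+2$ have norm $\Delta^{O(j)}$ there. Call it *bounded* if its value has norm $\Delta^{O(1)}$.

Faà di Bruno's formula has at most $j^j$ terms, so a composition of two moderate maps is moderate. So is a product of two bounded moderate maps, and so is the inverse of a moderate matrix when that inverse is bounded. We also use that a joint cumulant of $j\ge2$ variables is invariant under shifts, and is a combination of products of moments with total coefficient at most $j^{2j}$.

**(a) The maps $F$, $\Sigma$ and $A$.** Let $F(x)\le T=t+2$. By (2) and Jensen's inequality, $\mathbb E_{\nu_x}e^{|p-x|^2/(2T)}\le e$. So $|p-x|$ has $L^j$ norm $O(\sqrt{jT})$. The derivatives of $\Sigma$ are cumulants of $p$ under $\nu_x$. By Hölder's inequality, $\Sigma$ is bounded and moderate, and $F$ is moderate.

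The derivatives of $\Omega\Sigma$ are the same cumulants with one copy of $p$ replaced by $\Omega p$. By (3), this costs a factor of at most $2\Delta$ after centring. Finally,
$$A=\Delta^35^q\,(\Omega\Sigma)(I+\Sigma)^{-1}\Theta^{q-1},$$
where $5^q=\Delta^{O(1)}$ and the last $q$ factors are moderate with norm at most 1. By the Leibniz rule, $A$ is bounded and moderate. None of these exponents involves $c_0$ or $d$.

**(b) The maps $\gamma$ and $\chi_i$.** The derivatives of $\gamma$ are joint cumulants of one copy of $y-y_0$ and copies of $2\pi(y)/\eta_0^2$. Where $G_i$ is defined, the first variable has $L^1$ norm at most 1 by (7), and the others are uniformly bounded by $\Delta^{O(1)}$. So $\gamma$ is moderate there. The argument of $\chi$ in $\chi_i$ is a quadratic plus a multiple of the cumulant generating function of $2\pi(y)/\eta_0^2$. Hence $\chi_i$ is moderate on the cube.

**(c) The minimum.** At $(x_i^*,u,w)$, the last term of $G_i$ has the form $v_+^{2\Delta}$ with $v$ moderate, and its value is at most $\Delta$. Its $j$th derivative in $v$ is therefore at most $\Delta(2\Delta)^j$. With (a) and (b), this shows that $G_i$ is moderate at that point.

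Write $z=(u,w)$ and $\Psi(z)=(x_i^*(z),z)$. The implicit function theorem gives
$$\nabla\Psi=\mathcal B\circ\Psi,\qquad\mathcal B=\big(-(\nabla_{xx}G_i)^{-1}\nabla_{xz}G_i,\ I\big),$$
and $\|(\nabla_{xx}G_i)^{-1}\|\le4$. By induction, $\nabla^j\Psi$ is a sum of at most $(j-1)!$ products of $j$ derivatives of $\mathcal B$, whose orders add up to $j-1$. So $\|\nabla^j\Psi\|\le\Delta^{O(j)}$ for $j\le\Delta$. The same bound follows for $g_i=G_i\circ\Psi$, and then for $h_i$. ◀

### B. Proof of Corollary 2

Let $Z=\{Q=0\}$, $\ell=2e+2$ and $S=\sum_ix_i^\ell$. We use a consequence of effective quantifier elimination [6, Chapter 14]. Suppose a subset of $\mathbb R$ is defined by an existential formula in $d$ variables, with $O(d)$ polynomials of degree $O(\ell)$ and bit size $\tau'$. Then its nonzero boundary points have modulus between $2^{-\tau'\ell^{O(d)}}$ and $2^{\tau'\ell^{O(d)}}$.

This first gives an integer $R>\max_ZS$ with $\tau\ell^{O(d)}$ bits. The function $\varphi=Q^2/(R-S)$ is proper on $\{S<R\}$, has zero set $Z$, and has finitely many critical values. The same bound gives a rational $\delta>0$, with $\tau\ell^{O(d)}$ bits, below all its positive critical values.

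By triangulation of semialgebraic functions, $\{\varphi<\delta'\}$ deformation retracts onto $Z$ for small $\delta'$. The homotopy type does not change between $\delta'$ and $\delta$. Now $\{\varphi<\delta\}=\{\Phi<R\}$ for $\Phi=S+Q^2/\delta$, and $R$ is a regular value of $\Phi$ on $\mathbb R^d$ because $\delta$ is a regular value of $\varphi$.

A third use of the bound shows that $R$ is at distance at least $2^{-\tau\ell^{O(d)}}$ from the real critical values of $\Phi$. Apply Theorem 1 with a third of this error, and count the bars of each degree that contain $R$ and extend beyond it by more than that error on both sides. ◀
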